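# On the Price of Causality in Low-Rank Reduction of Kalman-Bucy Filters for Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online reduction of Kalman-Bucy filters for linear time-varying systems, with no assumption on stability, spectral gaps or speed of variation. A linear filter has order $r$ if it stores $r$ numbers at each point of an arbitrarily fine time grid. Its loss is the total information about the state that it discards. We show that a low-rank update with adaptive covariance inflation loses at most $(r+1)/(r+1-k)$ times as much as the best linear filter of order $k\le r$ designed with all coefficients known in advance. The update uses the unconditional state covariance but no future coefficients. No online design, even a randomized one, attains a smaller factor on all systems. If one backward Riccati equation is solved beforehand, the same factor holds for the excess mean-square error of the measured signal, up to an arbitrarily small additive term. For bounded, uniformly controllable and observable systems, we also bound the state error of the online filter, uniformly in time and in the grid.

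## 1. Introduction

The Kalman-Bucy filter [1] is the optimal estimator for a linear Gaussian system, but it has as many states as the system itself. For a large system, one would like to keep only a few directions of the estimate. When the system is linear time-varying (LTV), these directions move, and they often have to be chosen before the future coefficients are known.

One approach selects them by Oja's principal component flow [2, 3, 4]. Ohki [5] recently studied how this flow follows the dominant eigenspace of a time-varying matrix with a spectral gap and structured eigenvectors, and applied it to low-rank filtering. That work leaves the estimation accuracy open and points to the lack of a reduction method for unstable LTV systems. The choice of rank for LTV systems is raised in [3]. Another approach optimizes directly over filters of a given order. That problem is nonconvex, and the classical equations for it are only necessary conditions [6].

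This paper compares an online filter with the best reduced-order linear filter that knows all the coefficients in advance. The main criterion is the information about the state that a filter discards. It equals a relative entropy between the true system and the reduced model. There are three contributions.

1. We give an online filter of order $r$ whose loss is at most $(r+1)/(r+1-k)$ times that of every linear filter of order $k\le r$, for every LTV system and horizon. If a price is charged per state, a variant chooses its own order within a factor two of the optimum (Theorem 4).
2. We prove that $(r+1)/(r+1-k)$ is the exact price of causality for this loss, even if randomization and a fixed preview are allowed. For smooth and arbitrarily slow coefficients, the price is still at least $r/(r+1-k)$ (Theorem 5).
3. We obtain mean-square guarantees. For the measured signal, the same factor holds up to an arbitrarily small additive term, given one backward Riccati sweep (Theorem 6). For the whole state, we give an online bound under uniform controllability and observability (Theorem 7).

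The order counts the states driven by the data. The design also uses the unconditional covariance of the system, which in general requires an $n\times n$ Lyapunov equation.

Section 2 reviews earlier work, and Section 3 contains the main results. Section 4 relates the filter to the Oja flow and solves an example. Section 5 concludes.

**Notation:** $I$ is the identity matrix, $\|\cdot\|$ is the Euclidean or induced norm, and $X^{+}$ is the pseudoinverse. Inequalities between symmetric matrices refer to the positive-semidefinite order. We write $\operatorname{ld}X:=\log\det X$ and $(a)_+:=\max\{a,0\}$.

## 2. Previous Works

Consider
$$
dx=A(t)x\,dt+G(t)\,dw,\qquad dy=C(t)x\,dt+dv ,
$$
where $x(t)\in\mathbb R^n$ and the coefficients are piecewise continuous. The standard Wiener processes $w,v$ and the initial state $x(0)\sim N(0,P_0)$, $P_0>0$, are independent. Let $\mathcal R_{t,s}$ be the solution map, from time $s$ to time $t$, of
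$$
\dot X=AX+XA^\top+GG^\top-XC^\top CX. \tag{1}
$$
The Kalman-Bucy error covariance is $P(t)=\mathcal R_{t,0}(P_0)$. The unconditional covariance $\Sigma(t)$ solves (1) with $C=0$ and $\Sigma(0)=P_0$.

We use the standard facts that $\mathcal R_{t,s}$ is order preserving and concave, preserves positive definiteness, and satisfies $\mathcal R_{t,s}(\Sigma(s))\le\Sigma(t)$.

The filters of [2, 3, 5] compress (1) onto the range of an $n\times r$ matrix governed by the Oja flow
$$
\varepsilon\dot U=(I-UU^\top)AU. \tag{2}
$$
For a controllable and observable time-invariant system with a spectral gap, the filter of [3] is stable exactly when $r$ is at least the number of unstable eigenvalues. For LTV systems, a related observer is analyzed in [7] under an exponential dichotomy. Ensemble filters have error bounds under low effective dimension [8]. Recent work also treats dynamical low-rank filters [9] and rank control for step-truncation integrators [10]. To our knowledge, none of these results compares an online filter with the optimal time-varying filter of reduced order.

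We borrow several ideas.

- Covariances of the form "prior minus low rank" are used for filtering in [11]. Their optimal truncation for a single inverse problem is found in [12], and the canonical coordinates involved go back to stochastic balancing [13].
- Subtracting the first discarded eigenvalue from all retained ones is the step of the Frequent Directions algorithm [14]. It gives the factor $(r+1)/(r+1-k)$ for sketching a fixed matrix. In our setting it becomes a form of covariance inflation [15].
- The comparison with a smaller clairvoyant memory, the potential argument and the phases in our lower bound are modeled on the analysis of caching [16, 17].
- Contraction of Riccati maps in logarithmic metrics is known from [18, 19].

## 3. Main Results

Which directions should a filter forget, and how much does it lose by deciding online? We first specify the competing filters.

Fix any grid $0=t_0<t_1<\cdots$ with $t_j\to\infty$, and put $h_j=t_j-t_{j-1}$. A subscript $j$ on a function of time means its value at $t_j$. A *linear filter with orders $k_j$* is a recursion
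$$
z_j=F_jz_{j-1}+\int_{t_{j-1}}^{t_j}L_j(t)\,dy(t)+\xi_j\in\mathbb R^{k_j},\qquad z_0=0. \tag{3}
$$
The $\xi_j$ are centered Gaussian vectors, possibly zero, independent of each other and of the system. The filter has *order $k$* if all $k_j\le k$. Every continuous-time filter $dz=F(t)z\,dt+L(t)\,dy$ with $k$ states is of this form on every grid.

A design is *online* if step $j$ is determined by $P_0$ and the coefficients on $[0,t_j]$. A competing filter may depend on the coefficients at all times.

Let $\Pi_j:=\operatorname{Cov}(x_j\mid z_j)$. For $t\in[t_{j-1},t_j)$, the covariance of $x(t)$ given $z_{j-1}$ and the data on $[t_{j-1},t]$ is $\Pi(t):=\mathcal R_{t,t_{j-1}}(\Pi_{j-1})$. Its value just before the next compression is
$$
S_j:=\mathcal R_{t_j,t_{j-1}}(\Pi_{j-1}).
$$

**Lemma 1.** *A sequence $(\Pi_j)$ comes from a linear filter with orders $k_j$ if and only if $\Pi_0=P_0$ and*
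$$
S_j\le\Pi_j\le\Sigma_j,\qquad \operatorname{rank}(\Sigma_j-\Pi_j)\le k_j. \tag{4}
$$
*In that case $\Pi(t)\ge P(t)$ for all $t$.*

*Proof.* Conditioning on less information increases a Gaussian conditional covariance. Moreover, $\Sigma_j-\Pi_j$ is the covariance of $\mathbb E[x_j\mid z_j]$. This proves necessity and the last claim.

Conversely, suppose that $z_{j-1}$ has been constructed. Let $m_j$ be the conditional mean of $x_j$ given $z_{j-1}$ and the data of the $j$th interval. Its covariance is $H^-:=\Sigma_j-S_j$. Put $H:=\Sigma_j-\Pi_j$, so that $0\le H\le H^-$, and define
$$
\hat x_j=H(H^-)^{+}m_j+\xi_j,\qquad \operatorname{Cov}\xi_j=H-H(H^-)^{+}H\ge0. \tag{5}
$$
Then $\operatorname{Cov}\hat x_j=\operatorname{Cov}(x_j,\hat x_j)=H$. Hence $\operatorname{Cov}(x_j\mid\hat x_j)=\Pi_j$. The vector $\hat x_j$ lies in the range of $H$, and we take its coordinates there as $z_j$. ∎

The noise in (5) only makes the covariance formulas exact. Deleting it, with all gains unchanged, can only decrease the covariance of $x_j-\hat x_j$.

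We treat two performance criteria together. A *weight* is a continuous, piecewise $C^1$ matrix function $W(t)\ge0$ such that
$$
Q:=\dot W-AW-WA^\top-WC^\top CW+GG^\top\ge0 .
$$
The *loss* of a filter up to $t_N$ is
$$
J_N:=\sum_{j=1}^N\delta_j,\qquad \delta_j:=\operatorname{ld}(\Pi_j+W_j)-\operatorname{ld}(S_j+W_j)\ge0 .
$$
The online results use $W=0$, for which $Q=GG^\top$. Then $\delta_j/2$ is the mutual information with $x_j$ that is discarded at step $j$. A second weight will give the mean-square criterion.

**Lemma 2.** *If $X\ge Y>0$ are solutions of (1), then*
$$
\frac d{dt}\big[\operatorname{ld}(X+W)-\operatorname{ld}(Y+W)\big]=-g(X,Y)\le0, \tag{6}
$$
*where*
$$
g(X,Y):=\operatorname{Tr}[C(X-Y)C^\top]+\operatorname{Tr}\big[Q\big((Y+W)^{-1}-(X+W)^{-1}\big)\big].
$$
*Consequently, with $d_j:=\operatorname{ld}(\Pi_j+W_j)-\operatorname{ld}(P_j+W_j)$, every linear filter satisfies*
$$
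d_i+\sum_{m=i+1}^j\delta_m=d_j+\int_{t_i}^{t_j}g(\Pi,P)\,dt\qquad(i<j). \tag{7}
$$

*Proof.* Put $Z=X+W$ and $\tilde A=A+WC^\top C$. Substitution in (1) gives
$$
\dot Z=\tilde AZ+Z\tilde A^\top+Q-ZC^\top CZ .
$$
Therefore
$$
\frac d{dt}\operatorname{ld}Z=2\operatorname{Tr}\tilde A+\operatorname{Tr}[QZ^{-1}]-\operatorname{Tr}[CZC^\top].
$$
Subtracting the same identity for $Y$ gives (6). To obtain (7), integrate (6) for $\Pi$ and $P$ between grid points and add the jumps. ∎

The loss also measures the error of a reduced model. Let $y^{(j)}$ denote the increments of $y$ on the $j$th interval. A filter defines a law for $(y^{(1)},\dots,y^{(N)},x_0,\dots,x_N)$ as follows. Going forward, draw $y^{(j)}$ from its conditional law given $z_{j-1}$ and update $z_j$. Next draw $x_N$ given $z_N$. Going backward, draw $x_{j-1}$ given $(x_j,z_{j-1},y^{(j)})$. For the full Kalman-Bucy filter, this procedure reproduces the true law.

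**Proposition 3.** *For $W=0$, the relative entropy of the true law with respect to this model, averaged over the $\xi_j$, is $J_N/2$.*

The proof is in Appendix A.

We now define the proposed filter. At step $j$, compute $S_j$ and choose an invertible matrix $T_j$ such that
$$
T_j^\top(\Sigma_j+W_j)T_j=I,\qquad T_j^\top(S_j+W_j)T_j=\operatorname{diag}(e^{-\nu_1},\dots,e^{-\nu_n}),
$$
where $\nu_1\ge\dots\ge\nu_n\ge0$. The number $\nu_i$ measures the information held in the $i$th canonical direction. Choose $\lambda_j\ge0$ and define $\Pi_j$ by
$$
T_j^\top(\Pi_j+W_j)T_j=\operatorname{diag}\big(e^{-(\nu_1-\lambda_j)_+},\dots,e^{-(\nu_n-\lambda_j)_+}\big). \tag{8}
$$
For $W=0$, this multiplies the covariance by $e^{\lambda_j}$ and caps it at $\Sigma_j$. By Lemma 1, the sequence (8) is realized by a linear filter with orders $r_j=\#\{i:\nu_i>\lambda_j\}$. It satisfies
$$
\Pi_j+W_j\le e^{\lambda_j}(S_j+W_j),\qquad \delta_j=\sum_{i=1}^n\min\{\nu_i,\lambda_j\}. \tag{9}
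$$
From now on, a star marks the quantities of a competing filter.

**Theorem 4.** *Let $W$ be a weight and let $\lambda_j\ge0$ be arbitrary. For every linear filter with orders $k_j$ and every $N$, the filter (8) satisfies*
$$
J_N\le J_N^*+\sum_{j=1}^Nk_j\lambda_j. \tag{10}
$$
*In particular, the following hold.*

1. *Fix $r<n$ and take $\lambda_j=\nu_{r+1}$ at each step. Then (8) has order $r$, and for every linear filter of order $k\le r$,*
$$
J_N\le\frac{r+1}{r+1-k}\,J_N^*. \tag{11}
$$
2. *Fix a price $\mu>0$ per state and unit time, and take $\lambda_j=\mu h_j$. Then, for every linear filter,*
$$
J_N+\mu\sum_{j=1}^Nh_jr_j\le2\Big(J_N^*+\mu\sum_{j=1}^Nh_jk_j\Big).
$$

*For $W=0$, both designs are online.*

The competitor may change its subspace at every step. The constants do not depend on the system, its dimension, the horizon or the grid.

*Proof.* For $X,Y>0$, let $\sigma_1(X,Y)\ge\dots\ge\sigma_n(X,Y)$ be the eigenvalues of $(X+W)(Y+W)^{-1}$, with $W$ evaluated at the time in question. Put
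$$
D(X,Y):=\sum_{i=1}^n\big(\log\sigma_i(X,Y)\big)_+ .
$$
By the Courant-Fischer theorem, each $\sigma_i$ is nondecreasing in $X$ and nonincreasing in $Y$. Also,
$$
D(X,Y)-D(Y,X)=\operatorname{ld}(X+W)-\operatorname{ld}(Y+W). \tag{12}
$$

We first show that $D$ does not increase along a pair of solutions of (1). At time $s$, diagonalize $X+W$ and $Y+W$ by a common congruence. Define $Z(s)$ by letting $Z+W$ be their entrywise maximum in these coordinates. Then $Z(s)\ge X(s)$, $Z(s)\ge Y(s)$ and $D(Z(s),Y(s))=D(X(s),Y(s))$. Let $Z$ evolve by (1). Both inequalities persist, so $D(Z,Y)=\operatorname{ld}(Z+W)-\operatorname{ld}(Y+W)$ at all later times. By (6), for $t\ge s$,
$$
D(X(t),Y(t))\le D(Z(t),Y(t))\le D(Z(s),Y(s))=D(X(s),Y(s)).
$$
Define the potential $\Phi_j:=D(\Pi_j^*,\Pi_j)\ge0$, so that $\Phi_0=0$. We have shown that
$$
D(S_j^*,S_j)\le\Phi_{j-1}. \tag{13}
$$

Next consider the compression. By (4),
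$$
\Pi_j-\Pi_j^*\le\Sigma_j-\Pi_j^*,\qquad \operatorname{rank}(\Sigma_j-\Pi_j^*)\le k_j. \tag{14}
$$
Hence at most $k_j$ of the numbers $\sigma_i(\Pi_j,\Pi_j^*)$ exceed one. By (9) and $\Pi_j^*\ge S_j^*$, each satisfies $\sigma_i(\Pi_j,\Pi_j^*)\le e^{\lambda_j}\sigma_i(S_j,S_j^*)$. Therefore
$$
D(\Pi_j,\Pi_j^*)\le D(S_j,S_j^*)+k_j\lambda_j .
$$
Applying (12) to both sides and then using (13), we obtain
$$
\Phi_j\le D(S_j^*,S_j)+\delta_j^*-\delta_j+k_j\lambda_j\le\Phi_{j-1}+\delta_j^*-\delta_j+k_j\lambda_j. \tag{15}
$$
Summation proves (10).

If $\lambda_j=\nu_{r+1}$, then $r_j\le r$, and (9) gives
$$
\delta_j\ge(r+1)\lambda_j. \tag{16}
$$
The last term of (10) is then at most $kJ_N/(r+1)$, which proves (11). If $\lambda_j=\mu h_j$, then (9) gives $\mu h_jr_j\le\delta_j$. The left side in statement 2 is thus at most $2J_N$, and (10) applies. ∎

In caching, randomization lowers the factor for equal memory sizes from linear to logarithmic [20]. For filters it gives no improvement, because the direction needed later can be any linear combination of those seen so far.

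**Theorem 5.** *Let $W=0$. Fix the grid, integers $1\le k\le r$, and a preview length $\ell\ge0$. Consider any design of linear filters of order $r$ whose step $j$ depends measurably on $P_0$, an independent random seed, and the coefficients on $[0,t_j+\ell]$.*

*(a) For all $0<\gamma<(r+1)/(r+1-k)$ and $b>0$, there exist a system with $A=0$, $G=0$, $P_0=I$ and a scalar output, a horizon $N$, and a linear filter of order $k$ such that*
$$
\mathbb E J_N>\gamma J_N^*+b .
$$
*The expectation is over the seed, and the dimension depends only on $\gamma,k,r$.*

*(b) If $\gamma<r/(r+1-k)$, then $C$ can in addition be smooth, with $\sup\|C\|$ and $\sup\|\dot C\|$ as small as desired.*

*Proof.* Put $q=r+1-k$. Let $s=k$ in case (a) and $s=k-1$ in case (b). Fix an integer $m\ge1$ and a number $M>1$, and put $n=k+mq$ and $M'=Mm(r+1)$.

A *request* for a unit vector $u$ is a block of grid intervals on which $C(t)=\varphi(t)u^\top$, where $\int\varphi^2dt=M$. In (a), the block is a single interval and $\varphi$ is constant. In (b), $\varphi$ is a sufficiently long and flat smooth bump. Each request is preceded by an idle block, with $C=0$, of length greater than $\ell$.

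*A random system.* There are $m$ phases. Each starts with a $k$-dimensional subspace $V^0$, which in the first phase is spanned by the first $k$ coordinate vectors. Take $q$ unused coordinate vectors $f_1,\dots,f_q$ and put $V^l=V^0+\operatorname{span}\{f_1,\dots,f_l\}$. Thus $\dim V^q=r+1$.

The phase requests $f_1,\dots,f_q$, followed by independent uniform unit vectors $u_1,\dots,u_s\in V^q$. Define
$$
K^q=\operatorname{span}\{u_1,\dots,u_k\}\ \text{ in (a)},\qquad K^q=\operatorname{span}\{f_q,u_1,\dots,u_{k-1}\}\ \text{ in (b)}.
$$
Almost surely $\dim K^q=k$. This subspace is $V^0$ for the next phase. Let $t_N$ be the end of the last phase.

*The loss of the given design.* Since $A=0$ and $G=0$, we have $\frac d{dt}\operatorname{ld}\Pi=-C\Pi C^\top$ between grid points. Hence
$$
J_N=\int_0^{t_N}C\Pi C^\top dt+\operatorname{ld}\Pi_N .
$$
At most $r$ eigenvalues of $\Pi_N$ differ from one, and $\Pi_N\ge P_N\ge(1+M')^{-1}I$. So $\operatorname{ld}\Pi_N\ge-r\log(1+M')$.

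Consider a request for $u$, and let $\Pi^\circ$ be the covariance at the start of the preceding idle block. The scalar $p=u^\top\Pi u$ does not decrease during that block. During the request it obeys $\dot p=-\varphi^2p^2$, apart from upward jumps. The request therefore contributes at least $\log(1+Mu^\top\Pi^\circ u)$ to the integral.

If $u=f_l$, that coordinate of the state is independent of all earlier data, so $u^\top\Pi^\circ u=1$. If $u=u_l$, then $u$ is uniform on the sphere of $V^q$ given the seed and the earlier requests, which determine $\Pi^\circ$. Since $\operatorname{rank}(I-\Pi^\circ)\le r$, some unit vector $a\in V^q$ satisfies $\Pi^\circ a=a$. Then $u^\top\Pi^\circ u\ge(a^\top u)^2$, and $\mathbb E\log(a^\top u)^2$ is a finite constant depending only on $r$.

Averaging over both the system and the seed gives
$$
\mathbb EJ_N\ge\big(m(q+s)-r\big)\log M-O(1), \tag{17}
$$
where $O(1)$ is independent of $M$.

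*A filter that knows the requests.* Write its covariance as $(I+B)^{-1}$, with $B=0$ initially. A request for $u$ adds multiples of $uu^\top$ to $B$. Our compressions will only decrease $B$, so $\|B\|\le M'$.

Suppose that the range of $B$ lies in a subspace $K$. Let $K'$ be a hyperplane of $K$ with normal $a\in K$. The replacement
$$
B\ \longmapsto\ B-\frac{Baa^\top B}{a^\top Ba}\ \ge0,
$$
omitted if $Ba=0$, puts the range inside $K'$. It is a rank-one decrease, so its loss is at most $\log(1+M')$. We call it a *restriction*.

In each phase, choose $k$-dimensional subspaces $K^{l-1}\subset V^{l-1}$ backward for $l=q,\dots,1$, so that $K^{l-1}$ contains the orthogonal projection of $K^l$ onto $V^{l-1}$. Necessarily $K^0=V^0$. In (b), we also require $f_l\in K^l$ for all $l\ge1$. This is possible by backward induction, since $f_l\in K^l$ makes the projection $(k-1)$-dimensional.

In (a), at the end of the request for $f_l$, restrict from $K^{l-1}+\mathbb Rf_l$ to its hyperplane $K^l$. In (b), just before that request, restrict from $K^{l-1}$ to the projection of $K^l$. The range then stays in $K^l$ throughout the request. In both cases, the requests for $u_1,\dots,u_s$ leave the range inside $K^q$ and cause no loss.

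Thus $\operatorname{rank}B\le k$ at every grid point. Lemma 1 gives a filter of order $k$ with
$$
J_N^*\le mq\log(1+M').
$$
Since $\gamma<(q+s)/q$, we can choose $m$ with $m(q+s)-r>\gamma mq$. Take $M$ large, and fix a realization of the system whose expected loss over the seed is at least the right side of (17). ∎

We turn to the mean-square error. The excess error in estimating the signal $Cx$ on $[0,T]$, $T=t_N$, is
$$
\mathcal E:=\int_0^T\operatorname{Tr}\big[C(\Pi-P)C^\top\big]dt .
$$

No online design of order $r$ has a finite factor for $\mathcal E$ on all systems. To see this, take $n=r+1$, $A=0$, $G=0$ and $P_0=I$. Measure all coordinates on the first interval so that $P_1=I/2$, and later request a uniformly random direction $u$. A filter of order one that stores the $u$-component has $\mathcal E=0$. An online filter has $\Pi_1\ge(I+aa^\top)/2$ for a unit vector $a$ independent of $u$, so its $\mathcal E$ is almost surely positive.

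One matrix function carries enough information about the future to restore the factor.

**Theorem 6.** *Fix $\eta>0$ and $r<n$, and let $\Omega(t)$ solve*
$$
-\dot\Omega=A^\top\Omega+\Omega A+C^\top C-\Omega GG^\top\Omega,\qquad \Omega(T)=\eta I .
$$
*Use (8) on $[0,T]$ with $W=\Omega^{-1}$ and $\lambda_j=\nu_{r+1}$. This filter has order $r$, and for every linear filter of order $k\le r$,*
$$
\mathcal E\le\frac{r+1}{r+1-k}\big(\mathcal E^*+\eta\operatorname{Tr}\Sigma(T)\big).
$$

*Proof.* In reversed time, the equation for $\Omega$ has the form (1). Hence $\Omega>0$ on $[0,T]$. Differentiating $W=\Omega^{-1}$ gives $Q=0$, so $W$ is a weight. By (7), every filter satisfies $J_N=\mathcal E+d_N$, where
$$
0\le d_N=\operatorname{ld}(I+\eta\Pi_N)-\operatorname{ld}(I+\eta P_N)\le\eta\operatorname{Tr}\Sigma(T).
$$
Now apply (11). ∎

For example, one backward and one forward sweep give a filter of order $2k-1$ whose excess error is at most twice the optimum of order $k$, up to the term in $\eta$. The system may be unstable.

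The definition of $\mathcal E$ lets a filter use all data of the current interval. For fixed $T$ and $\eta$, this allowance can be removed at a cost $O(\sqrt h)$, where $h=\max h_j$. Indeed, compute (5) in the coordinates $T_j$, where $H(H^-)^+$ is diagonal with entries in $[0,1]$. Then $\hat x_j$ obeys a recursion (3) whose gains are bounded uniformly in the grid. Stopping its integral at time $t$ gives an estimate with $r$ states at every instant, reset linearly at grid points. It differs from $\hat x_j$ by $O(\sqrt h)$ in $L^2$. Since $0\le\Pi\le\Sigma$, the total jump $\sum_j\operatorname{Tr}(\Pi_j-S_j)$ is also bounded uniformly in the grid. The excess error of this estimate is therefore $\mathcal E+O(\sqrt h)$.

Under the classical uniformity conditions, the online filter also controls the error of the whole state. We use them in the following form.

**(U)** There are $\beta>1$ and $\tau>0$ such that $\|A\|,\|G\|,\|C\|\le\beta$. Moreover, $P(t)$ for all $t$, and $\mathcal R_{t,s}(X)$ for all $X\ge0$ and $t-s\ge\tau$, lie between $\beta^{-1}I$ and $\beta I$.

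Condition (U) holds for bounded systems that are uniformly completely controllable and observable [1, 21]. It does not require stability.

**Theorem 7.** *Assume (U), $h_j\le\tau$ for all $j$, and $k\le r<n$. Suppose that some linear filter of order $k$ has $e^*:=\sup_j\operatorname{Tr}(\Pi_j^*-P_j)<\infty$. Then the online filter (8), with $W=0$ and $\lambda_j=\nu_{r+1}$, satisfies for all $j$*
$$
\Pi_j\le\exp(\theta)P_j,\qquad \operatorname{Tr}(\Pi_j-P_j)\le e^*+k\beta\big(\exp(\theta)-1\big),\qquad \theta:=\frac{c\,e^*}{r+1-k},
$$
*where $c$ depends only on $\beta$ and $\tau$.*

The proof is in Appendix B. Taking $r=k$ shows that, under (U), a bounded error requires no more states online than with full knowledge of the future. For given $e^*$, the bound does not deteriorate as the grid is refined. If $r+1-k\ge\max\{ce^*,\,2c\beta k/\eta\}$, the excess error is at most $(1+\eta)e^*$.

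## 4. Relation to the Oja Flow and an Example

Let $W=0$, and use coordinates in which $\Sigma(t)=I$. Write $\Pi=I-U(I-R)U^\top$, where $U$ is $n\times r$, $U^\top U=I$ and $0<R<I$. A first-order expansion of (8) with $\lambda_j=\nu_{r+1}$ gives
$$
\begin{aligned}
\dot U&=(I-UU^\top)\big(AU+C^\top CUR(I-R)^{-1}\big),\\
\dot R&=A_UR+RA_U^\top+G_UG_U^\top-RC_U^\top C_UR+\lambda R,\\
\lambda&=\|C(I-UU^\top)\|^2,
\end{aligned}
$$
where $A_U=U^\top AU$, $G_U=U^\top G$ and $C_U=CU$. This limit is formal and is not used in any proof. It becomes singular when an eigenvalue of $R$ reaches one, whereas (8) is always well defined.

The first equation is the Oja flow (2) with $\varepsilon=1$, plus a term that turns $U$ toward the measured directions. The second is the reduced Riccati equation with inflation. The inflation rate is the largest rate at which information arrives outside the stored subspace.

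The following example shows why inflation is needed. Take $n=r+1$, $A=0$, $G=0$, $P_0=I$ and a uniform step $h=1/m$, where $m\ge2$ is an integer. Let
$$
C^\top C=\operatorname{diag}(1,\dots,1,0)\ \text{ on }[0,1],\qquad C^\top C=\operatorname{diag}(0,\dots,0,1)\ \text{ afterwards}.
$$
Consider a grid time $T\ge2$.

- A filter of order one can ignore $[0,1]$ and then store $y(t)-y(1)$. Its loss is $rm\log(1+h)\le r$.
- The Oja flow is stationary for every $\varepsilon$. If it starts on the first $r$ coordinates, the last coordinate is never estimated.
- Plain truncation keeps the $r$ largest $\nu_i$ unchanged. The old directions have $\nu_i=\log2$, and the new one has only $\log(1+h)$. It is discarded at every step, so the loss is at least $(T-1)/2$.
- The filter (8) drains the old directions until $\sum_j\lambda_j=\log2$, and then keeps the new one. Its loss is $(r+1)\log2$ for every such $T$.

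Thus plain truncation has no finite factor against order one, however large $r$ is.

## 5. Conclusion

For information loss, we determined the exact price of reducing a Kalman-Bucy filter online: it is $(r+1)/(r+1-k)$ over all LTV systems, and adaptive covariance inflation attains it. The same inequality gives a rule for choosing the order, a mean-square guarantee for the signal with preview, and a uniform state-error bound under (U).

Two questions remain. For slowly varying coefficients, the price is only located between $r/(r+1-k)$ and $(r+1)/(r+1-k)$. It is also open for which systems these guarantees can be obtained without access to $\Sigma(t)$.

## Appendix A. Proof of Proposition 3

Let $\mathcal Y_j$ consist of the data and the noises $\xi_i$ up to step $j$, and let $\mathcal I$ denote mutual information. The Gaussian entropy formula gives
$$
2\,\mathcal I(x_j;\mathcal Y_j\mid z_j)=d_j,\qquad 2\,\mathcal I(x_j;\mathcal Y_{j-1}\mid z_{j-1},y^{(j)})=d_j-\delta_j .
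$$
Given $x_{j-1}$, the pair $(x_j,y^{(j)})$ is independent of $\mathcal Y_{j-1}$. The chain rule therefore yields
$$
\frac{d_{j-1}}2=\mathcal I(y^{(j)};\mathcal Y_{j-1}\mid z_{j-1})+\frac{d_j-\delta_j}2+\mathcal I(x_{j-1};\mathcal Y_{j-1}\mid x_j,z_{j-1},y^{(j)}).
$$

By the Markov property, the true law factors in the same order as the model, with $\mathcal Y_j$ in place of $z_j$. The first and last terms on the right are thus the expected relative entropies of the $j$th forward and backward kernels. The kernel for $x_N$ contributes $d_N/2$. Since $d_0=0$, the total is
$$
\frac12\sum_{j=1}^N(d_{j-1}-d_j+\delta_j)+\frac{d_N}2=\frac{J_N}2 .\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 7

We first bound the inflation on a window. Let $i<j$ and $t_j-t_i\le2\tau$. Since $\Pi_i\ge P_i$, we have $\Phi_i\le D(\Pi_i^*,P_i)=d_i^*$. Summing (15) and using (16) and (7) gives
$$
(r+1-k)\sum_{m=i+1}^j\lambda_m\le d_i^*+\sum_{m=i+1}^j\delta_m^*=d_j^*+\int_{t_i}^{t_j}g(\Pi^*,P)\,dt .
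$$

Put $\Delta=\Pi^*-P\ge0$. Then $d_j^*\le\operatorname{Tr}[P_j^{-1}\Delta_j]\le\beta e^*$. The inequality $P^{-1}-(\Pi^*)^{-1}\le P^{-1}\Delta P^{-1}$ gives $g(\Pi^*,P)\le(\beta^2+\beta^4)\operatorname{Tr}\Delta$. Between grid points,
$$
\dot\Delta=A_c\Delta+\Delta A_c^\top-\Delta C^\top C\Delta,\qquad A_c=A-PC^\top C,
$$
so $\operatorname{Tr}\Delta(t)\le\exp\big(2(\beta+\beta^3)\tau\big)e^*$. Hence, for a constant $c_1=c_1(\beta,\tau)$,
$$
\sum_{m=i+1}^j\lambda_m\le\Lambda:=\frac{c_1e^*}{r+1-k}. \tag{18}
$$

Next, concavity gives, for $a\ge1$,
$$
\mathcal R_{t,s}(aX)\le a\mathcal R_{t,s}(X)-(a-1)\mathcal R_{t,s}(0)\le a\mathcal R_{t,s}(X). \tag{19}
$$
By (9), (18) and induction, $\Pi_j\le\exp(\Lambda)\,\mathcal R_{t_j,t_i}(\Pi_i)$ on such a window.

Let $\theta_i\ge0$ be the least number with $\Pi_i\le\exp(\theta_i)P_i$, and put $b=\beta^2$. If also $t_j-t_i\ge\tau$, then (U) and (19) give
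$$
\mathcal R_{t_j,t_i}(\Pi_i)\le\min\Big\{b,\ \exp(\theta_i)-\frac{\exp(\theta_i)-1}b\Big\}P_j .
$$
If $\theta_i\ge2\log b$, the logarithm of this minimum is at most $\theta_i/2$. Otherwise, it is at most
$$
\theta_i-\frac{1-\exp(-\theta_i)}b\le(1-b^{-3})\theta_i .
$$
Thus $\theta_j\le\rho\theta_i+\Lambda$, where $\rho=\max\{1/2,\,1-b^{-3}\}<1$.

If $t_j\le2\tau$, taking $i=0$ gives $\theta_j\le\Lambda$. Otherwise, the bound on the steps provides an $i$ with $\tau\le t_j-t_i\le2\tau$. By induction, $\theta_j\le\Lambda/(1-\rho)$ for all $j$. This proves the first inequality, with $c=c_1/(1-\rho)$.

Finally, by (14), $\Pi_j-\Pi_j^*$ has at most $k$ positive eigenvalues. Each is at most $\beta(\exp(\theta)-1)$, because $\Pi_j-\Pi_j^*\le\Pi_j-P_j$. Taking the trace proves the second inequality. ∎

## References

[1] R. E. Kalman and R. S. Bucy, "New results in linear filtering and prediction theory," *J. Basic Eng.*, 83, 1961.

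[2] S. Bonnabel and R. Sepulchre, "The geometry of low-rank Kalman filters," in *Matrix Information Geometry*, Springer, 2013.

[3] D. Tsuzuki and K. Ohki, "Low-rank approximated Kalman-Bucy filters using Oja's principal component flow for linear time-invariant systems," arXiv:2403.03104, 2024.

[4] D. Tsuzuki and K. Ohki, "Global convergence of Oja's component flow for general square matrices and its applications," arXiv:2510.00801, 2025.

[5] K. Ohki, "On the Oja-flow-based low-rank approximation of Kalman-Bucy filters for linear time-varying systems," arXiv:2607.29034, 2026.

[6] D. S. Bernstein and D. C. Hyland, "The optimal projection equations for reduced-order state estimation," *IEEE Trans. Automat. Control*, 30, 1985.

[7] M. Tranninger, R. Seeber, M. Steinberger, M. Horn and C. Pötzsche, "Detectability conditions and state estimation for linear time-varying and nonlinear systems," arXiv:2106.13461, 2021.

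[8] A. J. Majda and X. T. Tong, "Performance of ensemble Kalman filters in large dimensions," arXiv:1606.09321, 2016.

[9] Y. Kazashi, Y. Marzouk, F. Nobile and F. Zoccolan, "Dynamical low-rank filters for data assimilation," arXiv:2607.27432, 2026.

[10] M. Dolbeault, P. Sachsenmaier and F. Zoccolan, "Accurate rank-controlled step-truncation methods for matrix differential equations," arXiv:2611.29710, 2026.

[11] E. A. Pnevmatikakis, K. Rahnama Rad, J. Huggins and L. Paninski, "Fast Kalman filtering and forward-backward smoothing via a low-rank perturbative approach," *J. Comput. Graph. Statist.*, 23, 2014.

[12] A. Spantini, A. Solonen, T. Cui, J. Martin, L. Tenorio and Y. Marzouk, "Optimal low-rank approximations of Bayesian linear inverse problems," *SIAM J. Sci. Comput.*, 37, 2015.

[13] U. B. Desai and D. Pal, "A transformation approach to stochastic model reduction," *IEEE Trans. Automat. Control*, 29, 1984.

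[14] M. Ghashami, E. Liberty, J. M. Phillips and D. P. Woodruff, "Frequent Directions: Simple and deterministic matrix sketching," *SIAM J. Comput.*, 45, 2016.

[15] J. L. Anderson and S. L. Anderson, "A Monte Carlo implementation of the nonlinear filtering problem to produce ensemble assimilations and forecasts," *Mon. Weather Rev.*, 127, 1999.

[16] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 28, 1985.

[17] N. E. Young, "On-line file caching," *Algorithmica*, 33, 2002.

[18] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, 31, 1993.

[19] H. Lee and Y. Lim, "Invariant metrics, contractions and nonlinear matrix equations," *Nonlinearity*, 21, 2008.

[20] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator and N. E. Young, "Competitive paging algorithms," *J. Algorithms*, 12, 1991.

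[21] A. N. Bishop and P. Del Moral, "On the stability of Kalman-Bucy diffusion processes," *SIAM J. Control Optim.*, 55, 2017.
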